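# Input-to-state stability of port-Hamiltonian systems under polynomial boundary controllers without internal damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** An impedance passive port-Hamiltonian system of order $N\ge2$ on an interval is connected to a controller with positive definite feedthrough and injective output matrix. The controller consists of uncoupled, possibly undamped oscillators with single-well polynomial potentials of degrees between $4$ and $k$. For a $C^2$ Hamiltonian density without eigenvalue crossings, the closed loop is input-to-state stable for square-integrable disturbances if and only if the feedthrough alone stabilizes the plant exponentially. If $(N-2)(k-4)<4$, it is then also input-to-state stable for bounded disturbances. Examples of every order show that neither this condition nor the growth exponent of the gain can be improved.

## 1 Introduction

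Boundary port-Hamiltonian systems model strings, beams and related media by equations of the form
$$\frac{\partial x}{\partial t}(\zeta,t)=\sum_{l=0}^NP_l\frac{\partial^l}{\partial\zeta^l}\big(\mathcal H(\zeta)x(\zeta,t)\big),\qquad \zeta\in(0,1),$$
with energy supplied through the end points [2]. Their stabilization by passive boundary feedback is studied in [3] for linear controllers and in [4–6] for nonlinear ones.

Robustness against disturbances is expressed by input-to-state stability (ISS) [7,8]. Schmid and Zwart [9] proved uniform ISS for $N=1$ and weak ISS for every $N$. Elghazi, Jacob and Prieur [1] proved uniform ISS for $N=2$. In both uniform results the disturbance is measured in $L^2$, and the controller is a nonlinear mass-spring system which dissipates energy through a feedthrough and through an internal damper. The example in [1] is a cantilever beam with the hardening spring $\frac12q^2+\frac14q^4$, simulated under sinusoidal disturbances.

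We ask whether the internal damper is needed, in particular under persistent disturbances. Without it, the oscillator can lose energy only by moving the plant, and the plant does not respond at its transmission zeros. A linear spring tuned to such a zero vibrates forever; non-decaying motions of a related kind appear in [10]. A hardening spring looks worse still, since its frequency passes through infinitely many zeros as the energy grows.

Nevertheless, the damper can be removed. Consider uncoupled oscillators with single-well polynomial potentials of degrees between $4$ and $k$ and an injective output matrix. Suppose that $N\ge2$ and that the feedthrough alone stabilizes the plant exponentially. We prove the following.

- For every admissible density $\mathcal H$, the undisturbed closed loop is uniformly globally asymptotically stable.
- If $\mathcal H$ is $C^2$ and the eigenvalues of $P_N\mathcal H$ do not cross, it is ISS with respect to $L^2$.
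- If, in addition,
$$(N-2)(k-4)<4,\tag{1.1}$$
it is ISS with respect to $L^\infty$. For every $\varepsilon>0$ the energy gain can be chosen $O(r^{\kappa+\varepsilon})$ as $r\to\infty$, where
$$\kappa=\frac{2Nk}{4-(N-2)(k-4)}.\tag{1.2}$$

Condition (1.1) holds for second-order plants with any $k$, for quartic springs with any $N$, and for the single further pair $(N,k)=(3,6)$. We give counterexamples for $N=1$ and for every remaining pair, and show that $\kappa$ cannot be lowered. For the example of [1] with its damper removed, the best gain has order exactly $r^4$.

The proof shows that the harmonics of the oscillator cannot all be transmission zeros. At a fixed energy this follows from Fabry's gap theorem, because the zeros have density zero when $N\ge2$. At high energy we obtain a quantitative version from Schmidt's theorem on simultaneous approximation. The idea that a polynomial nonlinearity spreads the spectrum into a range where energy is lost is used by Komech and Komech [11], with Titchmarsh's theorem, for a Klein–Gordon field on the line. The high-energy scaling and the resulting slow dissipation are familiar from the work of Hairer and Mattingly [12] on oscillator chains.

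Section 2 describes the closed-loop system, and Section 3 treats its well-posedness. The main theorem is proved in Section 4. Section 5 contains the beam and the counterexamples, and Section 6 concludes.

**Notation.** $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual classes of comparison functions, $\hat p$ is the unitary Fourier transform, and $\mathbb T=\mathbb R/2\pi\mathbb Z$. The positive constants $c,C$ may change from line to line. They never depend on the solution or on the time horizon. We put
$$\|w\|_{\rm ul}=\sup_{t\ge0}\|w\|_{L^2(t,t+1)}\le\min\{\|w\|_{L^2},\|w\|_{L^\infty}\}.$$

## 2 Problem formulation

The plant is
$$\dot x=\mathcal Ax:=\sum_{l=0}^NP_l(\mathcal Hx)^{(l)},\qquad u=\mathcal Bx:=W_{B,1}\tau(\mathcal Hx),\qquad y=\mathcal Cx:=W_C\tau(\mathcal Hx),\tag{2.1}$$
where $\tau(\phi)=(\phi(1),\dots,\phi^{(N-1)}(1),\phi(0),\dots,\phi^{(N-1)}(0))$ and
$$D(\mathcal A)=\{x:\ \mathcal Hx\in H^N((0,1);\mathbb R^n),\ W_{B,2}\tau(\mathcal Hx)=0\}.$$
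The real $n\times n$ matrices $P_l$ satisfy $P_l^\top=(-1)^{l+1}P_l$ for $l\ge1$ and $P_0+P_0^\top\le0$, and $P_N$ is invertible. The density $\mathcal H$ is measurable, symmetric, bounded and uniformly positive definite. The real matrices $W_{B,1},W_{B,2},W_C$ have $m$, $Nn-m$ and $m$ rows, and all these rows are linearly independent.

The state space is $X=L^2((0,1);\mathbb R^n)$ with $\|x\|^2=\int_0^1x^\top\mathcal Hx$. It is complexified when necessary. Throughout, the plant is impedance passive:
$$\langle\mathcal Ax,x\rangle\le(\mathcal Bx)^\top\mathcal Cx,\qquad x\in D(\mathcal A).$$

The controller is that of [1,5,9] with unit masses:
$$\dot q=p,\qquad \dot p=-\nabla\mathcal P(q)-\mathcal R(p)+B_cu_c,\qquad y_c=B_c^\top p+S_cu_c.\tag{2.2}$$
Here $q,p\in\mathbb R^{n_c}$ and $S_c=S_c^\top\ge\delta I>0$.

**Assumption 2.1.**

1. $\mathcal P(q)=\sum_i\mathcal P_i(q_i)$, where each $\mathcal P_i$ is a polynomial of degree at least $4$ with $\mathcal P_i(0)=0$ and $s\mathcal P_i'(s)>0$ for $s\ne0$. The degrees are then even, and $k$ denotes the largest.
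2. $B_c^\top$ is injective.
3. $\mathcal R$ is locally Lipschitz, and $|\mathcal R(p)|^2\le c_{\mathcal R}\,p^\top\mathcal R(p)$ for some $c_{\mathcal R}>0$.

The case of main interest is $\mathcal R=0$.

### 2.1 The closed-loop system

As in [1], we set $u_c=y+d_c$ and $u=-y_c+d$, and we write $w=(d,d_c)$. With $\mathcal B_S=\mathcal B+S_c\mathcal C$, the closed loop becomes
$$\begin{aligned}\dot x&=\mathcal Ax,\qquad \mathcal B_Sx=h:=d-S_cd_c-B_c^\top p,\\ \ddot q+\nabla\mathcal P(q)&=f:=B_c(y+d_c)-\mathcal R(p).\end{aligned}\tag{2.3}$$
Its energy is
$$\tilde E=\tfrac12\|x\|^2+\sum_iV_i,\qquad V_i=\tfrac12p_i^2+\mathcal P_i(q_i).$$
We call (2.3) *ISS with respect to a norm* $\|\cdot\|_*$ if there are $\beta\in\mathcal{KL}$ and a *gain* $\gamma\in\mathcal K_\infty$ such that all solutions satisfy
$$\tilde E(t)\le\beta(\tilde E(0),t)+\gamma(\|w\|_*),\qquad t\ge0.$$
The energy lies between two $\mathcal K_\infty$-functions of the state norm, so this is the usual uniform notion.

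## 3 Well-posedness of the closed-loop system

We first consider the *static loop* $\dot x=\mathcal Ax$, $\mathcal B_Sx=h$, $y=\mathcal Cx$. The operator $A_S=\mathcal A|_{\ker\mathcal B_S}$ is dissipative, so it generates a contraction semigroup [3, Theorem 2.3]. As $\mathcal B_S$ is onto, the static loop is a boundary control system. Its classical solutions satisfy
$$\tfrac12\|x(t)\|^2+\int_s^ty^\top S_cy\le\tfrac12\|x(s)\|^2+\int_s^th^\top y,\tag{3.1}$$
and consequently
$$\|x(t)\|^2+\delta\int_s^t|y|^2\le\|x(s)\|^2+\delta^{-1}\int_s^t|h|^2.\tag{3.2}$$
By density, the response $(x,y)$ is defined for all $x(0)\in X$ and $h\in L^2_{\rm loc}$, and both inequalities persist. In a *solution* of (2.3), $(x,y)$ is the response to $h$, and $(q,p)$ is locally absolutely continuous. These are the generalized solutions of [1,9].

**Proposition 3.1.** *For every initial state and every $w\in L^2_{\rm loc}$, system (2.3) has a unique global solution. For $s\le t$ it satisfies*
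$$\tilde E(t)+\int_s^t\Big(\frac\delta2|y|^2+p^\top\mathcal R(p)\Big)\le\tilde E(s)+C\int_s^t\big(|w|^2+|p||d_c|\big).\tag{3.3}$$

*Proof.* By (3.2), the map $p\mapsto y$ is Lipschitz from $C([0,T])$ to $L^1(0,T)$ with constant $O(T)$. Picard iteration therefore gives a unique local solution. Adding $\sum_i\dot V_i=p^\top f$ to (3.1) cancels the terms $p^\top B_cy$, and Young's inequality gives (3.3). Grönwall's lemma excludes blow-up. ∎

Suppose that $A_S$ is exponentially stable. For $\xi\in\mathbb R$ and $z\in\mathbb C^m$, there is exactly one $x\in D(\mathcal A)$ with $\mathcal Ax=i\xi x$ and $\mathcal B_Sx=z$. The transfer function $G(i\xi)z:=\mathcal Cx$ is continuous in $\xi$, and $\|G(i\xi)\|\le1/\delta$ by passivity. If $x(0)=0$ and $h\in L^2$, then $\hat y=G(i\cdot)\hat h$; see [13].

**Lemma 3.2.** *Let $A_S$ be exponentially stable, and let $h\in L^2$ vanish outside $[0,T]$. Then*
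$$\int_0^T\|x\|^2\le C\big(\|x(0)\|^2+\|h\|_{L^2}^2\big),\tag{3.4}$$
$$\|G(i\cdot)\hat h\|_{L^2}^2\le C\Big(\|x(0)\|^2+\|x(T)\|^2+\int_0^T|y|^2\Big).\tag{3.5}$$

*Proof.* Choose $t_0$ with $\|e^{t_0A_S}\|\le\frac12$. By (3.2),
$$\|x((l+1)t_0)\|\le\tfrac12\|x(lt_0)\|+\delta^{-1/2}\|h\|_{L^2(lt_0,(l+1)t_0)}.$$
Summing the squares and using (3.2) on each interval gives (3.4). Again by (3.2), the output after time $T$ has norm at most $\delta^{-1/2}\|x(T)\|$, and the output due to $x(0)$ has norm at most $\delta^{-1/2}\|x(0)\|$. This gives (3.5). ∎

## 4 Input-to-state stability

The quantitative parts of the theorem use the following regularity condition.

**Assumption 4.1.** $\mathcal H\in C^2([0,1];\mathbb R^{n\times n})$, and the number of distinct eigenvalues of $P_N\mathcal H(\zeta)$ does not depend on $\zeta$.

This holds for every constant density. It also holds for every $C^2$ density if $N=n=2$, which includes non-uniform Euler–Bernoulli beams.

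**Theorem 4.2.** *Let $N\ge2$, let Assumption 2.1 hold, and let $A_S$ be exponentially stable.*

*(a) There are $\beta\in\mathcal{KL}$ and $C>0$ such that*
$$\tilde E(t)\le\beta(\tilde E(0),t)+C\big(\|w\|_{L^2}^2+\|d_c\|_{L^1}^2\big).$$

*(b) Under Assumption 4.1, the closed loop is ISS with respect to $L^2$.*

*(c) Under Assumption 4.1 and (1.1), it is ISS with respect to $\|\cdot\|_{\rm ul}$, hence with respect to $L^\infty$. For every $\varepsilon>0$, the gain can be chosen with $\gamma(r)=O(r^{\kappa+\varepsilon})$ as $r\to\infty$.*

*Conversely, each of the estimate in (a), ISS with respect to $L^2$, and ISS with respect to $\|\cdot\|_{\rm ul}$ implies that $A_S$ is exponentially stable.*

**Remark 4.3.** For $N=2$ and Lipschitz $\mathcal H$, the boundary inequality in [1, Assumption 4.1] implies exponential stability of $A_S$, by [3, Proposition 2.14]. The smallness condition on the coefficients in [1] is not needed here. On the other hand, [1] allows coupled and non-polynomial potentials in the presence of damping.

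We prepare the proof with several lemmas, assuming throughout that $N\ge2$ and that $A_S$ is exponentially stable. Two classical results are used.

- *Fabry's gap theorem* [14, Chapter 5]. Suppose a power series has a finite positive radius of convergence and the indices of its non-zero coefficients have density zero. Then every point of its circle of convergence is singular.
- *Schmidt's theorem* [15]. Let $\alpha_1,\dots,\alpha_s$ be real algebraic numbers with $1,\alpha_1,\dots,\alpha_s$ linearly independent over $\mathbb Q$, and let $\eta>0$. Then only finitely many positive integers $M$ satisfy $\prod_i\operatorname{dist}(M\alpha_i,\mathbb Z)<M^{-1-\eta}$.

### 4.1 Harmonics of the controller

In Sections 4.1 and 4.3, $P$ is one of the $\mathcal P_i$ and $k$ is its degree. A *free orbit* is a non-zero real solution of $\ddot q+P'(q)=0$. It is periodic, with minimal period $2\pi/\omega$, and we write
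$$\dot q(t)=\sum_{j\in\mathbb Z}b_je^{ij\omega t}.$$

**Lemma 4.4.** *(a) For every free orbit, the set $\{j\ge1:b_j\ne0\}$ has positive upper density.*

*(b) If $P(s)=\alpha s^k$, then $b_j\ne0$ for every odd $j$.*

*Proof.* (a) Being real analytic and periodic, $q$ extends holomorphically to a maximal strip $|\operatorname{Im}t|<\rho$. The differential equation and the conservation of $\frac12\dot q^2+P(q)$ hold there.

Suppose $\rho=\infty$. Then $M(r)=\max_{|\operatorname{Im}t|\le r}|q(t)|$ is finite, and it is unbounded by Liouville's theorem. Once $M(r)$ is large, Cauchy's estimate for $\ddot q$ gives
$$cM(r)^{k-1}\le2s^{-2}M(r+s),\qquad s>0.$$
Thus $M$ doubles over a step of length $CM(r)^{1-k/2}$. The successive steps are summable, which contradicts the finiteness of $M$. Hence $\rho<\infty$.

The series $\sum_{j\ge1}b_jz^j/(ij\omega)$ therefore has radius of convergence $e^{\omega\rho}$. The remaining part of the Fourier series of $q$ is holomorphic for $\operatorname{Im}t<\rho$. If the set in (a) had density zero, Fabry's theorem would make every $t_0$ with $\operatorname{Im}t_0=-\rho$ a singular point of $q$.

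At such a point, $q(t)\to\infty$ as $t\to t_0$ within the strip. Otherwise $q$, and by energy conservation also $\dot q$, would be bounded along some sequence $t_\nu\to t_0$. The local existence theorem would then continue $q$ to discs of a fixed radius around the $t_\nu$, hence past $t_0$.

So $1/q$ is holomorphic on one side of a line segment and has boundary value zero on it. By the reflection principle it vanishes identically, which is absurd.

(b) Maximize $\int_{\mathbb T}Q^k$ over real $Q\in H^1(\mathbb T)$ with $Q(t+\pi)=-Q(t)$ and $\|Q'\|_{L^2}=1$. A maximizer exists by compactness. As in the Hardy–Littlewood majorant inequality, replacing the Fourier coefficients $Q_j$ by $|Q_j|$ does not decrease the integral. We may thus assume $Q_j=Q_{-j}\ge0$.

The Euler–Lagrange equation is $Q''+\lambda Q^{k-1}=0$ with $\lambda>0$, that is,
$$j^2Q_j=\lambda\sum_{j_1+\dots+j_{k-1}=j}Q_{j_1}\cdots Q_{j_{k-1}}.$$
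Hence $\Sigma=\{j:Q_j>0\}$ is a symmetric set of odd integers which contains all sums of $k-1$ of its elements. Let $j_0$ be its least positive element. Padding a sum with pairs $j_0-j_0$ shows that $\Sigma\pm2j_0\subset\Sigma$. Therefore $\Sigma=j_0(2\mathbb Z+1)$. Every free orbit arises from $Q$ by scaling and translation, which proves (b). ∎

### 4.2 Transmission zeros of the plant

Put $g(\xi)=\min_{|z|=1}|G(i\xi)z|$.

**Lemma 4.5.** *For $R\ge1$, the function $g$ has at most $CR^{1/N}$ zeros in $[0,R]$.*

*Proof.* Distinct zeros $\xi_1,\dots,\xi_M\in[0,R]$ give vectors $x_\nu\ne0$ with $\mathcal Ax_\nu=i\xi_\nu x_\nu$ and $\mathcal Cx_\nu=0$. On $\ker\mathcal C$, the Hermitian form $-\langle\mathcal Ax,\tilde x\rangle-\langle x,\mathcal A\tilde x\rangle$ is positive semidefinite. It vanishes at each $(x_\nu,x_\nu)$, hence at each $(x_\nu,x_{\nu'})$. So the $x_\nu$ are orthogonal, and $\|\mathcal Ax\|\le R\|x\|$ on their span.

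The graph norm of $\mathcal A$ is equivalent to $\|\mathcal Hx\|_{H^N}$ [3, Lemma 2.1]. By interpolation, $\phi=\mathcal Hx$ satisfies $\|\phi'\|_{L^2}\le CR^{1/N}\|\phi\|_{L^2}$ on the span. If $M'=\lfloor(M-1)/n\rfloor\ge1$, some such $\phi\ne0$ vanishes at $1/M',2/M',\dots,1$. Then $M'\|\phi\|_{L^2}\le\|\phi'\|_{L^2}$, and the bound follows. ∎

An *exponential sum* is a function $F(\mu)=\sum_{l=0}^ra_le^{i\theta_l\mu}$ with $r\ge0$, non-zero $a_l$ and distinct real $\theta_l$. The next proof uses Birkhoff's asymptotic method [16]. Its last step is related to the regularity of dissipative boundary conditions [17].

**Lemma 4.6.** *Under Assumption 4.1 there is an exponential sum $F$ such that, for all large $\mu$,*
$$g(\mu^N)\ge\mu^{1-N}\big(c|F(\mu)|-C/\mu\big).\tag{4.1}$$

*Proof.* *Step 1: the boundary conditions.* For $l\ge1$, integration by parts gives
$$\operatorname{Re}\int_0^1\phi^*P_l\phi^{(l)}=\mathfrak q_l(\tau\phi):=\frac12\Big[\sum_{j=0}^{l-1}(-1)^j(\phi^{(j)})^*P_l\phi^{(l-1-j)}\Big]_0^1.$$
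Let $D_\mu$ multiply the trace components of derivative order $j$ by $\mu^j$. Then $\mathfrak q_l\circ D_\mu=\mu^{l-1}\mathfrak q_l$ for $\mu>0$.

Let $W$ be the matrix formed by the $Nn$ rows of $W_{B,2}$ and $W_C$. Every trace is attained by functions of arbitrarily small $L^2$-norm. Passivity therefore gives $\sum_{l=1}^N\mathfrak q_l\le0$ on $\ker W$.

Order the columns of $W$ by decreasing derivative order, and pass to row echelon form. Call the resulting rows $\mathsf r_\nu$, and let $o_\nu$ be the highest order occurring in $\mathsf r_\nu$. The matrix $W(\mu)$ with rows $\mu^{-o_\nu}\mathsf r_\nu D_\mu$ satisfies
$$W(\mu)=W_\infty+O(1/\mu),$$
where $W_\infty$ keeps only the terms of order $o_\nu$ in row $\nu$. It has the same pivots and hence full rank.

Each $v\in\ker W_\infty$ is thus a limit of vectors $v_\mu\in\ker W(\mu)=D_\mu^{-1}\ker W$. Letting $\mu\to\infty$ in $\sum_l\mu^{l-N}\mathfrak q_l(v_\mu)\le0$ gives
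$$\mathfrak q_N\le0\quad\text{on }\ker W_\infty.\tag{4.2}$$
Each row of $W_\infty$ involves a single order, so $\ker W_\infty$ is invariant under $D_\varrho$ for all complex $\varrho\neq0$.

*Step 2: the differential equation.* Let $x\in D(\mathcal A)$ satisfy $\mathcal Ax=i\mu^Nx$. Put $\phi=\mathcal Hx$ and $z=(\phi,\mu^{-1}\phi',\dots,\mu^{1-N}\phi^{(N-1)})$. Then
$$z'=\big(\mu M(\zeta)+M_0+O(1/\mu)\big)z,$$
where $M_0$ is constant and
$$M(z_0,\dots,z_{N-1})=(z_1,\dots,z_{N-1},\,iP_N^{-1}\mathcal H^{-1}z_0).$$
The matrix $iP_N^{-1}\mathcal H^{-1}$ is similar to the normal matrix $i\mathcal H^{-1/2}P_N^{-1}\mathcal H^{-1/2}$, whose eigenvalues lie in $i^N\mathbb R\setminus\{0\}$. So $M$ is diagonalizable. Its distinct eigenvalues $\lambda_a(\zeta)$ do not cross, and they have constant arguments in $\frac\pi2+\frac\pi N\mathbb Z$.

The spectral projections are $C^2$. Hence there is an invertible $C^2$ matrix $U$ with $U^{-1}MU=\Lambda=\operatorname{diag}(\lambda_aI)$ [18, II.4]. Put $K=U^{-1}M_0U-U^{-1}U'$. After multiplying $U$ from the right by the block diagonal solution of $U_a'=K_{aa}U_a$, $U_a(0)=I$, we may assume $K_{aa}=0$.

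Set $Y_{aa}=0$ and $Y_{ab}=K_{ab}/(\lambda_b-\lambda_a)$ for $a\ne b$. Then $Y\in C^1$ and $Y\Lambda-\Lambda Y=K$. The substitution $z=U(I+Y/\mu)\eta$ gives
$$\eta'=\big(\mu\Lambda+O(1/\mu)\big)\eta.$$

Let $\varrho=e^{-i\pi/(2N)}$. No $\varrho\lambda_a$ is purely imaginary. Put $\zeta_a=1$ if $\operatorname{Re}\varrho\lambda_a>0$, and $\zeta_a=0$ otherwise. Equivalently, $\zeta_a=1$ exactly when $\operatorname{Re}\lambda_a>0$ or $\lambda_a\in i(0,\infty)$. With $v_a=\eta_a(\zeta_a)$, variation of constants gives
$$\eta_a(\zeta)=\exp\Big(\mu\int_{\zeta_a}^\zeta\lambda_a\Big)v_a+O(1/\mu)\sup|\eta|.$$
The exponentials have modulus at most one, so $\sup|\eta|\le C|v|$ for large $\mu$. At $\zeta=1-\zeta_a$, the exponential is exponentially small unless $\lambda_a$ is imaginary. In that case it equals $e^{-i\mu L_a}$ with $L_a=\int_0^1|\lambda_a|>0$. Consequently
$$(z(1),z(0))=J(\mu)v+O(|v|/\mu),\qquad J(\mu)=J_0+\sum_{\lambda_a\in i\mathbb R}e^{-i\mu L_a}J_a,$$
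with constant matrices $J_0,J_a$. Here $J_0v=(U(1)v^{1},U(0)v^{0})$, where $v^{j}$ keeps the blocks with $\zeta_a=j$ and is zero elsewhere.

*Step 3: the estimate.* Put $F(\mu)=\det W_\infty J(\mu)$. We have $\tau\phi=D_\mu(z(1),z(0))$ and $W\tau\phi=(0,\mathcal Cx)$. Hence $|W(\mu)(z(1),z(0))|\le C|\mathcal Cx|$. By Cramer's rule,
$$|F(\mu)||v|\le C|W_\infty J(\mu)v|\le C\big(|\mathcal Cx|+|v|/\mu\big).$$
Since $|\mathcal B_Sx|\le C\mu^{N-1}|v|$, this gives (4.1).

*Step 4: $F$ is not zero.* All $L_a$ are positive, so the constant term of $F$ is $\det W_\infty J_0$. Suppose that $J_0v=(z^1,z^0)\in\ker W_\infty$, and let $\phi_j(s)$ be the first block of $e^{\varrho sM(j)}z^j$ for $j=0,1$.

By the choice of the $\zeta_a$, the function $\phi_1$ decays exponentially as $s\to-\infty$, and $\phi_0$ does so as $s\to\infty$. Since $i\varrho^N=1$, we have $P_N\phi_j^{(N)}=\mathcal H(j)^{-1}\phi_j$. Their Cauchy data at $s=0$ form the vector $D_\varrho J_0v\in\ker W_\infty$. Integration by parts and (4.2) give
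$$\int_{-\infty}^0\phi_1^*\mathcal H(1)^{-1}\phi_1+\int_0^\infty\phi_0^*\mathcal H(0)^{-1}\phi_0=\mathfrak q_N(D_\varrho J_0v)\le0.$$
Thus $\phi_0=\phi_1=0$ and $v=0$. So the constant term of $F$ is non-zero. ∎

**Lemma 4.7.** *For every exponential sum $F$ and every $\varepsilon>0$ there is $J$ such that, for all large $\mu$,*
$$\max_{1\le j\le J,\ j\text{ odd}}|F(j^{1/N}\mu)|\ge\mu^{-\varepsilon}.$$

*Proof.* The case $r=0$ is clear. Let $r\ge1$, put $\varepsilon'=\varepsilon/r$, and fix an integer $s>1/\varepsilon'$. Take $r(s+1)$ odd primes, and let $J$ be $(2r+1)^N$ times the largest of them. Suppose that the inequality fails along a sequence $\mu\to\infty$.

For one of these primes $\ell$, put $z_l=e^{2i\theta_l\ell^{1/N}\mu}$ and write $\prod_{l=1}^r(z-z_l)=\sum_{\nu=0}^rc_\nu z^\nu$. Then $\sum|c_\nu|\le2^r$, and
$$|a_0|\prod_{l=1}^r|z_0-z_l|=\Big|\sum_{\nu=0}^rc_\nu F\big((2\nu+1)\ell^{1/N}\mu\big)\Big|\le2^r\mu^{-\varepsilon}.$$
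So for some $l\ge1$, the number $\vartheta_l=|\theta_0-\theta_l|/\pi$ satisfies
$$\operatorname{dist}(\vartheta_l\ell^{1/N}\mu,\mathbb Z)\le C\mu^{-\varepsilon'}.$$
By the pigeonhole principle, the same $l$ serves $s+1$ primes $\ell_0,\dots,\ell_s$. Along a subsequence, $l$ and these primes are fixed.

Let $M$ be the integer nearest to $\vartheta_l\ell_0^{1/N}\mu$, and put $\alpha_i=(\ell_i/\ell_0)^{1/N}$. Then $M\to\infty$ and $\operatorname{dist}(M\alpha_i,\mathbb Z)\le CM^{-\varepsilon'}$ for $i=1,\dots,s$. The $N$-th roots of distinct primes are linearly independent over $\mathbb Q$ [19], hence so are $1,\alpha_1,\dots,\alpha_s$. Since $s\varepsilon'>1$, this contradicts Schmidt's theorem. ∎

### 4.3 Transfer of energy to the plant

We now consider a forced oscillator $\ddot q+P'(q)=f$ with energy $V=\frac12\dot q^2+P(q)$. Fix $\sigma\in(0,1)$; constants in this subsection may depend on $\sigma$. For $E>0$ put
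$$\Omega=E^{1/2-1/k},\qquad P_E(s)=E^{-1}P(E^{1/k}s).$$
The substitution $q(t)=E^{1/k}Q(\Omega t)$ gives
$$Q''+P_E'(Q)=f/(\Omega\sqrt E),\tag{4.3}$$
and the energy of $Q$ is $V/E$. As $E\to\infty$, the coefficients of $P_E$ converge to those of the leading term of $P$.

Energy and angle are smooth coordinates away from the origin, and they depend smoothly on these coefficients. On the range $\sigma/2\le V/E\le3$, bounds on them and on their derivatives are therefore uniform for $E\ge1$.

This yields constants $\eta_0,C_0>0$, independent of $E$ for $E\ge1$, with the following property. Suppose that
$$V(t)\in[\sigma E,2E],\qquad \eta:=E^{-1/2}\int_{t-L}^{t+L}|f|\le\eta_0.$$
Then the free orbit $q^0$ with the same state at time $t$ satisfies
$$|\dot q(s)-\dot q^0(s)|\le C_0\sqrt E\,\eta\,(1+\Omega L),\qquad|s-t|\le L.\tag{4.4}$$
Indeed, $|\frac{d}{ds}\sqrt{2V}|\le|f|$, so $V/E$ changes by $O(\eta)$. The angular velocity in (4.3) differs from that of the free orbit by $O(\eta)$, plus a forcing term whose integral is $O(\eta)$. Over a rescaled time $\Omega L$, the angles thus separate by $O(\eta(1+\Omega L))$.

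**Lemma 4.8.** *For every $E>0$ there are $a,g_0,\vartheta>0$ such that each free orbit with energy in $[\sigma E,2E]$ has $\omega\ge\vartheta$ and an index $j\ge1$ with*
$$|b_j|\ge a\sqrt E,\qquad g\ge g_0\ \text{ on }[j\omega-\vartheta,j\omega+\vartheta].$$
*Under Assumption 4.1, for $0<\varepsilon<\frac12$ and large $E$, one may take $a$ independent of $E$, $\vartheta=\Omega^{1/4}$ and $g_0=c_\varepsilon\Omega^{-(N-1+\varepsilon)/N}$.*

*Proof.* For a given orbit, the set $\{j:g(j\omega)=0\}$ has density zero by Lemma 4.5. By Lemma 4.4(a), some $j$ satisfies $b_j\ne0$ and $g(j\omega)>0$. The first claim follows from continuity in the energy and compactness of $[\sigma E,2E]$.

For large $E$, the frequency $\omega$ is comparable to $\Omega$. Lemma 4.7 with $\mu=\omega^{1/N}$ gives an odd $j\le J$ with $|F((j\omega)^{1/N})|\ge\omega^{-\varepsilon/N}$. By Lemma 4.4(b) and the convergence of $P_E$, the finitely many quotients $|b_j|/\sqrt E$ with odd $j\le J$ are bounded below, uniformly over the orbits.

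If $|\xi-j\omega|\le\Omega^{1/4}$, then $\xi^{1/N}=(j\omega)^{1/N}+O(\Omega^{-1/4})$. The function $F$ is Lipschitz and $\varepsilon/N<\min\{1/4,1/N\}$. Hence (4.1) gives the stated bound for $g(\xi)$. ∎

**Lemma 4.9.** *For every $E>0$ there is $\Theta(E)\ge1$ with the following property. Let $\ddot q+P'(q)=f\in L^2(0,T)$, let $V\le2E$ on $[0,T]$, and extend $p=\dot q$ by zero. Then*
$$\big|\{t\in[0,T]:V(t)\ge\sigma E\}\big|\le\Theta(E)\Big(1+\frac{\|f\|_{L^2}^2+\|g\hat p\|_{L^2}^2}{E}\Big).$$
*Under Assumption 4.1, $\Theta(E)\le C_\varepsilon\Omega^{2-2/N+\varepsilon}$ for every $\varepsilon>0$ and large $E$.*

*Proof.* Take $a,g_0,\vartheta$ from Lemma 4.8. The Fejér kernel $\psi(s)=(1-\cos\vartheta s)/(\pi\vartheta s^2)\ge0$ satisfies
$$\int\psi(s)e^{-i\xi s}ds=(1-|\xi|/\vartheta)_+,\qquad\int_{|s|>L}\psi\le\frac4{\pi\vartheta L}.$$
Put $L=24/(a\vartheta)$ and $\eta_1=\min\{\eta_0,a/(4C_0)\}$. Define $p_*$ by $\hat p_*=\mathbf 1_{\{g\ge g_0\}}\hat p$. We claim that every $t\in[L,T-L]$ with $V(t)\ge\sigma E$ satisfies
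$$\int_{t-L}^{t+L}|f|>\frac{\eta_1\sqrt E}{1+\Omega L}\qquad\text{or}\qquad(\psi*|p_*|)(t)\ge\frac{a\sqrt E}2.\tag{4.5}$$

Suppose that the first inequality fails. Let $q^0$ be as in (4.4), let $j$ be its index from Lemma 4.8, and put
$$I(v)=\int v(s)e^{-ij\omega s}\psi(t-s)\,ds.$$
Since $\omega\ge\vartheta$, we have $|I(\dot q^0)|=|b_j|\ge a\sqrt E$. Use (4.4) for $|s-t|\le L$, and $|p-\dot q^0|\le4\sqrt E$ elsewhere. This gives
$$|I(p)-I(\dot q^0)|\le\frac{a\sqrt E}4+\frac{16\sqrt E}{\pi\vartheta L}\le\frac{a\sqrt E}2.$$
The value $I(p)$ depends only on the restriction of $\hat p$ to $[j\omega-\vartheta,j\omega+\vartheta]$. Hence $I(p)=I(p_*)$, which proves (4.5).

By the inequalities of Chebyshev and Young, the set in the lemma has measure at most
$$2L+\frac{4L^2(1+\Omega L)^2}{\eta_1^2E}\|f\|_{L^2}^2+\frac4{a^2g_0^2E}\|g\hat p\|_{L^2}^2.$$
Under Assumption 4.1 and for large $E$, we have $L=O(\Omega^{-1/4})$. Thus $L^2(1+\Omega L)^2=O(\Omega)$, while $g_0^{-2}=O(\Omega^{2-2/N+\varepsilon})$. ∎

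### 4.4 Proof of the main result

From now on, $k$ is again the largest degree. For an interval $I$ put
$$\mathcal N(I)=\int_I|w|^2+\Big(\int_I|d_c|\Big)^2.$$

**Lemma 4.10.** *There is $c_0>0$, and for every $E>0$ a time $T=T(E)\ge1$, such that $\tilde E(0)\le E$ and $\mathcal N([0,T])\le c_0E$ imply*
$$\tilde E\le2E\ \text{ on }[0,T],\qquad\tilde E(T)\le E/2.$$
*Under Assumption 4.1, for every $\varepsilon>0$ and large $E$,*
$$T(E)\le C_\varepsilon E^{(1/2-1/k)(2-2/N+\varepsilon)}.\tag{4.6}$$

*Proof.* As long as $\tilde E\le2E$, the last term of (3.3) is at most $C(c_0+2\sqrt{c_0})E$. Choose $c_0$ so that this is at most $E/4$. By continuity, $\tilde E\le2E$ on all of $[0,T]$, and
$$\tilde E(T)\le\tilde E(s)+E/4\quad(0\le s\le T),\qquad\int_0^T\big(|y|^2+|\mathcal R(p)|^2\big)\le CE.\tag{4.7}$$
In particular $\|f\|_{L^2(0,T)}^2\le CE$.

Cut off $h$, $p$ and $w$ outside $[0,T]$. By (3.5), $\|G\hat h\|_{L^2}^2\le CE$. Now $B_c^\top p=d-S_cd_c-h$, the function $G$ is bounded, and $B_c^\top$ is injective. Hence $\|g\hat p_i\|_{L^2}^2\le CE$ for each $i$. Lemma 4.9 gives
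$$\int_0^TV_i\le\sigma ET+C\,\Theta_i(E)E.$$
On the other hand, (3.4) and $|p|^2\le2\sum_iV_i$ give
$$\int_0^T\tilde E\le C_1\Big(E+\sum_i\int_0^TV_i\Big),$$
with $C_1\ge1$ independent of $\sigma$, $E$ and $T$. Choose $\sigma=1/(8n_cC_1)$. Then, for some $C_2\ge1$,
$$\int_0^T\tilde E\le ET/8+C_2E\max_i\Theta_i(E).$$
Put $T=8C_2\max_i\Theta_i(E)$. Then $\tilde E(s)\le E/4$ for some $s\in[0,T]$, and (4.7) gives $\tilde E(T)\le E/2$. The bound (4.6) follows from Lemma 4.9. ∎

*Proof of Theorem 4.2.* For $\nu\in\mathbb Z$ put $T_\nu=T(2^\nu)$. Call $\nu$ *admissible* for $w$ if $\mathcal N(I)\le c_02^\nu$ for all intervals $I\subset[0,\infty)$ of length $T_\nu$.

For $r>0$, put $\nu_0=\lceil\log_2r\rceil$, $t_0=0$ and $t_{l+1}=t_l+T_{\nu_0-l}$. Define $b(r,t)=2^{\nu_0-l+1}$ for $t\in[t_l,t_{l+1})$, and $b(0,t)=0$. This function is non-decreasing in $r$, decreases to zero in $t$, and is at most $4r$. It therefore has a majorant $\beta\in\mathcal{KL}$.

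Suppose that every $\nu$ with $2^\nu>\Gamma$ is admissible, where $\Gamma>0$. Let $\nu_*$ be the least such integer. Apply Lemma 4.10 at the levels $\nu_0,\nu_0-1,\dots$ until $\tilde E\le2^{\nu_*}$, and then repeatedly at the level $\nu_*$. Since $2^{\nu_*+1}\le4\Gamma$, we obtain
$$\tilde E(t)\le\beta(\tilde E(0),t)+4\Gamma.\tag{4.8}$$
By passing to the limit, this also holds for $\Gamma=0$.

(a) Take $\Gamma=c_0^{-1}(\|w\|_{L^2}^2+\|d_c\|_{L^1}^2)$.

(b), (c) On an interval of length $T_\nu\ge1$,
$$\mathcal N\le2T_\nu\|w\|_{L^2}^2\qquad\text{and}\qquad\mathcal N\le6T_\nu^2\|w\|_{\rm ul}^2.$$
Thus $\nu$ is admissible if the relevant norm of $w$ is at most $r_\nu$, where
$$r_\nu=\Big(\frac{c_02^\nu}{2T_\nu}\Big)^{1/2}\ \text{ in (b)},\qquad r_\nu=\frac{(c_02^\nu/6)^{1/2}}{T_\nu}\ \text{ in (c)}.$$
In (b), $r_\nu\to\infty$ as $\nu\to\infty$, since the exponent in (4.6) is less than one for small $\varepsilon$. For (c), note that
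$$\chi:=\frac12-\Big(\frac12-\frac1k\Big)\Big(2-\frac2N\Big)=\frac{4-(N-2)(k-4)}{2Nk}.\tag{4.9}$$
Under (1.1) we have $\chi=1/\kappa>0$, and $r_\nu\ge c2^{\nu(\chi-\varepsilon)}$ for large $\nu$.

In both cases put $\Gamma(r)=\sup\{2^\nu:r_\nu<r\}$, with $\sup\emptyset=0$. This function is finite and non-decreasing, and it tends to zero with $r$. By (4.8),
$$\gamma(r)=r+4\int_1^2\Gamma(\lambda r)\,d\lambda$$
is a gain. In (c) it is $O(r^{1/(\chi-\varepsilon)})$, with $\varepsilon$ arbitrarily small.

For the converse, fix $T$ with $\beta(\frac12,T)\le\frac14$. For $w$ supported in $[0,T]$, each of the three estimates gives
$$\tilde E(T)\le\beta(\tilde E(0),T)+\gamma_T(\|w\|_{L^2})$$
with some $\gamma_T\in\mathcal K_\infty$. Let $\|x_0\|=1$, and let $y$ be the output of $x(t)=e^{tA_S}x_0$. Choose $d_c=-y\mathbf 1_{[0,T]}$ and $d=S_cd_c$. Then $(x,0,0)$ solves (2.3) on $[0,T]$, and (3.2) gives
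$$\tfrac12\|x(T)\|^2\le\tfrac14+\gamma_T\Big(C\sqrt{1-\|x(T)\|^2}\Big).$$
This keeps $\|x(T)\|$ uniformly away from $1$. Hence $\|e^{TA_S}\|<1$. ∎

## 5 Application: Euler–Bernoulli beam and optimality

In this section $m=n_c=1$, $B_c=1$, $S_c=\delta$ and $\mathcal R=0$. The potential $\mathcal P=P$ is any polynomial of degree $k$ allowed by Assumption 2.1.

If $A_S$ is exponentially stable, each $2\pi/\omega$-periodic input $h$ has a unique periodic response, because $I-e^{(2\pi/\omega)A_S}$ is invertible. Its output has the Fourier coefficients $G(ij\omega)h_j$.

In our examples, the transfer function $G_0$ of (2.1) is purely imaginary on the imaginary axis. Since $G=G_0/(1+\delta G_0)$, it follows that
$$\operatorname{Re}G\le\delta|G_0|^2,\qquad g\ge c\min\{1,|G_0|\}.\tag{5.1}$$

The lower bounds come from periodic solutions in which the disturbance just compensates the small loss of energy.

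**Lemma 5.1.** *Let $N\ge2$, let $A_S$ be exponentially stable, and suppose that*
$$\operatorname{Re}G(i\mu^N)\le C\mu^{2-2N}/\cos^2\mu\qquad\text{whenever }\mu\ge1\text{ and }|\cos\mu|\ge4e^{-\mu}.\tag{5.2}$$
*Then there are $E_\nu\to\infty$ with $E_{\nu+1}/E_\nu\to1$, and periodic solutions of (2.3) with*
$$\min_t\tilde E(t)\ge cE_\nu,\qquad\|w\|_{L^\infty}\le CE_\nu^{\chi},$$
*where $\chi$ is given by (4.9). In particular, the closed loop is not ISS with respect to $L^\infty$ if $\chi\le0$. If $\chi>0$, every such gain satisfies $\gamma(r)\ge cr^{1/\chi}$ for large $r$.*

*Proof.* The set of $\mu\in[\nu\pi,(\nu+1)\pi]$ with $|\cos(j^{1/N}\mu)|<c_1j^{-2}$ has measure at most $Cc_1j^{-2}$. For small $c_1$, some $\mu_\nu$ in this interval avoids these sets for all $j\ge1$. Put $\omega=\mu_\nu^N$, and define $E=E_\nu$ by $E^{1/2-1/k}=\omega$. For large $\nu$, (5.2) gives
$$\operatorname{Re}G(ij\omega)\le Cj^4\omega^{2/N-2},\qquad j\ge1.\tag{5.3}$$

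We look for a solution with
$$q(t)=E^{1/k}Q(\omega t),\qquad d_c=\lambda\omega p,\qquad d=\delta d_c,$$
where $Q\in H^3(\mathbb T)$ and $\lambda\in\mathbb R$. Then $h=-p$, and we let $x$ be the periodic response. By (4.3), it remains to solve
$$Q''+P_E'(Q)+\omega^{-1}G_\omega Q'-\lambda Q'=0,\tag{5.4}$$
where $G_\omega$ is the real Fourier multiplier with symbol $G(ij\omega)$. Its norm on each $H^s(\mathbb T)$ is at most $1/\delta$.

Regard the left side of (5.4) as a map $H^3\times\mathbb R\to H^1$. As $\nu\to\infty$, it converges in $C^1$ on bounded sets to $Q''+k\alpha Q^{k-1}-\lambda Q'$, where $\alpha$ is the leading coefficient of $P$. The limit has a zero $(Q_0,0)$ with $Q_0\ne0$.

The equation $v''+k(k-1)\alpha Q_0^{k-2}v=0$ has the solutions $Q_0'$ and $tQ_0'+\frac2{k-2}Q_0$, and the second is not periodic. By the Fredholm alternative, the derivative of the limit map at $(Q_0,0)$ is an isomorphism from $\{v\in H^3:v\perp Q_0'\}\times\mathbb R$ onto $H^1$. The contraction principle now gives solutions of (5.4) for large $\nu$, with $(Q,\lambda)\to(Q_0,0)$.

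Multiply (5.4) by $Q'$ and integrate. By (5.3),
$$0\le\lambda\omega\sum_jj^2|Q_j|^2=\sum_j\operatorname{Re}G(ij\omega)\,j^2|Q_j|^2\le C\omega^{2/N-2}\|Q\|_{H^3}^2.$$
Hence $\|w\|_{L^\infty}\le C\sqrt E\,\omega^{2/N-2}=CE^\chi$. Since $Q\to Q_0$ in $C^1$, the oscillator energy is at least $cE$ at all times.

Finally, letting $t\to\infty$ in an ISS estimate gives $cE_\nu\le\gamma(CE_\nu^\chi)$. This proves the last two statements. ∎

### 5.1 The cantilever beam

The beam of [1], with unit coefficients, is
$$\varphi_{tt}+\varphi''''=0,\qquad\varphi(0)=\varphi'(0)=\varphi''(1)=0,\qquad u=-\varphi'''(1),\quad y=\varphi_t(1),$$
with state $x=(\varphi_t,\varphi'')$. Its static loop is exponentially stable [20]. Solving $\varphi''''=\mu^4\varphi$ under these boundary conditions gives
$$G_0(i\mu^2)=\frac i\mu\,\frac{\sin\mu-\cos\mu\tanh\mu}{\cos\mu+1/\cosh\mu}.\tag{5.5}$$

**Theorem 5.2.** *For this beam, the closed loop is ISS with respect to $\|\cdot\|_{\rm ul}$, with a gain that is $O(r^k)$ as $r\to\infty$. Every gain with respect to $L^\infty$ satisfies $\gamma(r)\ge cr^k$ for large $r$.*

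*Proof.* By (5.1) and (5.5), estimate (4.1) holds with $F(\mu)=\sin\mu-\cos\mu$. The periodic functions $F(\mu)$ and $F(3\mu)$ have no common zero. Therefore
$$\max_{j\in\{1,9\}}|F(\sqrt j\,\mu)|\ge c.$$
With this in place of Lemma 4.7, Lemmas 4.8–4.10 and the proof of Theorem 4.2(c) hold with $\varepsilon=0$. Here $\kappa=k$. Formulas (5.1) and (5.5) also give (5.2), so Lemma 5.1 yields the lower bound. ∎

Thus, at high energy, the plant always responds to the first or the ninth harmonic of the spring.

**Remark 5.3.** Neither the anharmonicity nor the absence of coupling can be dropped from Assumption 2.1. Let $\mu>1$ solve $\tan\mu=\tanh\mu$, so that $G(i\mu^2)=0$.

For the linear spring $\mathcal P(q)=\frac12\mu^4q^2$, the motion $q=\cos\mu^2t$ produces $y=0$ and persists without disturbance.

For two copies of the beam and $\mathcal P(q)=\frac12|q|^2+\frac14|q|^4$ on $\mathbb R^2$, the same is true of the circular motion $q=\sqrt{\mu^4-1}\,(\cos\mu^2t,\sin\mu^2t)$.

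### 5.2 Examples of every order

For $N\ge1$, consider
$$\varphi_{tt}+(-1)^N\varphi^{(2N)}=0,\qquad u=(-1)^N\varphi^{(2N-1)}(0),\qquad y=\varphi_t(0).\tag{5.6}$$
The derivatives of even orders $0,2,\dots,2N-2$ vanish at $\zeta=1$. Those of odd orders $1,3,\dots,2N-3$ vanish at $\zeta=0$.

With $x=(\varphi_t,\varphi^{(N)})$, this is a plant (2.1) with
$$\mathcal H=I,\qquad P_N=\begin{pmatrix}0&(-1)^{N+1}\\1&0\end{pmatrix},\qquad P_l=0\quad(l<N).$$
Integration by parts gives $\langle\mathcal Ax,x\rangle=uy$.

**Theorem 5.4.** *For (5.6), the operator $A_S$ is exponentially stable and Assumption 4.1 holds. Moreover:*

*(a) If $N=1$, the undisturbed closed loop has non-zero periodic solutions.*

*(b) If $N\ge2$ and (1.1) fails, the closed loop is ISS with respect to $L^2$, but not with respect to $L^\infty$.*

*(c) If $N\ge2$ and (1.1) holds, every gain with respect to $L^\infty$ satisfies $\gamma(r)\ge cr^\kappa$ for large $r$.*

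*Proof.* Expand $\varphi$ in the basis $\sqrt2\cos\alpha_l\zeta$, where $\alpha_l=(l+\frac12)\pi$ and $l\ge0$. Then
$$\ddot\varphi_l+\alpha_l^{2N}\varphi_l=\sqrt2\,u,\qquad y=\sqrt2\sum_l\dot\varphi_l,\qquad\|x\|^2=\sum_l\big(\dot\varphi_l^2+\alpha_l^{2N}\varphi_l^2\big).$$
Hence $G_0(s)=\sum_{l\ge0}2s/(s^2+\alpha_l^{2N})$. The partial fraction expansion of the tangent gives
$$G_0(i\mu^N)=\frac{i\mu^{1-N}}{2N}\sum_{\varrho^{2N}=1}\varrho\tan(\varrho\mu).\tag{5.7}$$

We deduce stability from observability, as in [21]. The frequencies $\alpha_l^N$ are distinct integer multiples of $(\pi/2)^N$. For $u=0$ and $T_0=2\pi(2/\pi)^N$, Parseval's identity gives
$$\|y\|_{L^2(0,T_0)}^2=T_0\|x(0)\|^2.$$
Next, $G_0$ is bounded on $\operatorname{Re}s=1$. For $N=1$ it equals $\tanh s$. For $N\ge2$ this follows from the series, since $|\alpha^N-\mu^N|\ge|\alpha-\mu|^N$ for $\alpha,\mu\ge0$. So the input-output map is bounded on $L^2(0,T_0)$.

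For $u=-\delta y$, we conclude that $\|x(0)\|\le C\|y\|_{L^2(0,T_0)}$. By (3.2), $\|e^{T_0A_S}\|<1$.

If $N=1$, then $G$ vanishes on $i\pi\mathbb Z$. The frequency of the free orbits is continuous and tends to infinity with the energy. Hence some free orbit has $\omega\in\pi\mathbb Z$. The periodic response to $h=-\dot q$ then has $y=0$, which proves (a).

For non-real $\varrho$, the terms $\tan(\varrho\mu)$ are bounded for $\mu\ge1$. Thus (5.1) and (5.7) give (5.2). Parts (b) and (c) follow from Lemma 5.1 and Theorem 4.2(b). ∎

## 6 Conclusion

For plants of order at least two, uncoupled anharmonic polynomial oscillators need no damper of their own, provided that their output matrix is injective and the static loop is exponentially stable. Under Assumption 4.1, the closed loop tolerates all square-integrable disturbances. It is ISS for bounded disturbances for every such plant precisely when $(N-2)(k-4)<4$, and the exponent (1.2) of the gain is then optimal up to an arbitrarily small loss.

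Two questions remain open. We do not know whether Assumption 4.1 can be removed from Theorem 4.2(b) and (c). The loss $\varepsilon$ is absent for the cantilever, but we have not determined for which other plants this is so. In the general case, the use of Schmidt's theorem also makes the constants ineffective.
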